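# The Cost of Black-Box LDP-to-ULDP Transformations: One Call versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-optimized Local Differential Privacy (ULDP) protects sensitive data as Local Differential Privacy (LDP) does, but allows non-sensitive data to be disclosed. The GLUTF framework of He et al. converts LDP mechanisms into ULDP mechanisms. We ask whether one fixed transformation can match *every* ULDP mechanism, and how many times more users it needs. We study black-box transformations on finite domains: they never read the answers of the underlying LDP mechanism and must be private whichever one is supplied. We first show that GLUTF has no constant overhead valid for all privacy budgets $\varepsilon$ and domains. We then give a transformation that calls the LDP mechanism at most once. It reproduces any ULDP mechanism exactly with $2+e^{-\varepsilon}$ times as many users in expectation, and matches its Fisher information with at most $7/3$ times as many. As the sensitive data set grows, the first factor is optimal among one-call transformations for every $\varepsilon$, and the second is optimal at $\varepsilon=\ln 2$. Finally, we show that a second call helps when $\varepsilon\le\ln(3/2)$. As $\varepsilon\to0$, the Fisher information factor of the best one-call transformation on large domains tends to $2$. A two-call transformation based on private information retrieval reaches $3/2$ in this limit, and no number of calls does better.

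## 1 Introduction

Local Differential Privacy (LDP) [1, 2] lets an untrusted server learn statistics from users who randomize their own data. Its guarantee covers every value in the domain, including values that nobody minds revealing. Utility-optimized LDP (ULDP) [3] keeps the guarantee for a designated set of sensitive values and permits the others to be disclosed.

Early ULDP mechanisms were designed one at a time [3, 4]. He et al. [5] proposed a general method, the General LDP-to-ULDP Transformation Framework (GLUTF), which wraps an existing LDP mechanism. They showed that it preserves order-optimal Mean Squared Error (MSE) in frequency estimation for the class of pure LDP mechanisms. Yoon et al. [6] later determined the exact asymptotic minimax MSE under ULDP by designing mechanisms directly.

These guarantees concern one task and one loss. A general transformation raises a broader question: **can a fixed wrapper around LDP mechanisms do everything that ULDP can do, and at what cost?** If so, the privacy of the wrapper needs to be proved only once, and designing a ULDP mechanism for any task reduces to designing an LDP mechanism.

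Two challenges arise. First, the wrapper must be private for the worst LDP mechanism, yet competitive with the best ULDP mechanism. The worst LDP mechanism may single out one sensitive value, which forces non-sensitive users to spend almost all their reports providing cover. Second, a lower bound must handle arbitrary encodings, including hashing, decoys and very large query sets.

In this paper, we measure a transformation by the factor by which it multiplies the number of users. The *exact cost* is the factor needed to reproduce the reports of a target ULDP mechanism. The *statistical cost* is the factor needed to match its Fisher information at every distribution and in every direction. The LDP mechanism may be chosen for the target. The transformation is fixed, and it never reads the answers of the LDP mechanism.

Writing $s$ for the number of sensitive values, we make the following contributions:

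- We show that GLUTF has unbounded cost, even when its parameters are tuned to the target. Its exact cost is infinite for $s\ge4$. Its statistical cost is $\Omega(e^{\varepsilon/2})$ for large $\varepsilon$ and $s\ge e^\varepsilon$.
- We give a one-call transformation with exact cost $2+e^{-\varepsilon}$ and, with a different parameter, statistical cost at most $7/3$. It follows that ULDP gains at most a factor $4/3$ over LDP in Fisher information when the non-sensitive frequencies are held fixed. This factor is attained at $\varepsilon=\ln2$.
- We prove lower bounds for all one-call transformations as $s\to\infty$. The exact cost $2+e^{-\varepsilon}$ is optimal for every $\varepsilon$. The optimal statistical cost is $2+\tanh(\varepsilon/2)$ for $\varepsilon\le\ln2$, and we determine it to within $1/27$ for larger $\varepsilon$.
- We give a two-call transformation with statistical cost $\frac32+\frac43(e^\varepsilon-1)$ for $\varepsilon\le\ln\frac32$, which is below the one-call limit. As $\varepsilon\to0$, it is optimal for any number of calls.

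## 2 Preliminaries

### 2.1 Problem Definition and Notations

Each user holds a value in a finite set $X$. This set is divided into the **sensitive data set** $X_S$, of size $s\ge2$, and a nonempty **non-sensitive data set** $X_N$. A mechanism $\mathcal M$ has finitely many outputs, and $\mathcal M(y|x)$ is the probability of output $y$ on input $x$.

For $v\in\mathbb R^X$ and $K\subseteq X$, let $v(K)=\sum_{x\in K}v_x$ and $\mathcal Mv(y)=\sum_x\mathcal M(y|x)v_x$. We write $\mathbf 1_x$ for the point mass at $x$ and $U_K$ for the uniform distribution on $K$. Throughout, $\varepsilon>0$, the value $u\in X_N$ is fixed, and

$$E=e^\varepsilon,\qquad L=e^\varepsilon-1.$$

For a second budget $\varepsilon'$, we define $E'$ and $L'$ in the same way.

**Threat Model.** Users follow the protocol. The server knows all algorithms and sees the complete report of each user.

### 2.2 LDP and Utility-Optimized LDP

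**Definition 1** (LDP [1, 2]). *A mechanism $\mathcal A$ is $\varepsilon$-LDP if $\mathcal A(y|x)\le E\,\mathcal A(y|x')$ for all inputs $x,x'$ and outputs $y$.*

**Definition 2** (ULDP [3]). *A mechanism $\mathcal M$ on $X$ is $\varepsilon$-ULDP if its outputs can be divided into sets $Y_P$ and $Y_I$ such that:*

1. *each $y\in Y_I$ has positive probability under exactly one input, and that input is in $X_N$;*
2. *each $y\in Y_P$ satisfies $\mathcal M(y|x)\le E\,\mathcal M(y|x')$ for all $x,x'\in X$.*

Every output that a sensitive value can produce lies in $Y_P$. In particular,

$$\mathcal M(y|a)\le E\,\mathcal M(y|x)\quad\text{for all }y,\ a\in X_S,\ x\in X. \tag{1}$$

We omit $\varepsilon$ from "ULDP" and discard outputs that no input produces.

### 2.3 Extremal ULDP Mechanisms

Let $\gamma_K\ge0$ be weights on the nonempty sets $K\subseteq X_S$ such that $\sum_K\gamma_K(1+L\mathbb 1[a\in K])=1$ for every $a\in X_S$. Put $G=\sum_K\gamma_K$. The **extremal mechanism** $\mathcal Q_\gamma$ outputs the set $K$ with probability

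$$\mathcal Q_\gamma(K|x)=\gamma_K(1+L\mathbb 1[x\in K]).$$

A non-sensitive input is disclosed with the remaining probability $r_\gamma=1-G$. By the normalization, there is a $\beta\in(0,1]$ such that

$$\sum_{K\ni a}\gamma_K=\beta G\ \ (a\in X_S),\qquad G=\frac1{1+L\beta},\qquad r_\gamma=L\beta G\le\frac LE. \tag{2}$$

The choice $\gamma_{X_S}=1/E$ gives the **disclosure mechanism** $\mathcal R$, a form of Mangat's randomized response [7]. It discloses a non-sensitive input with probability $L/E$ and outputs a fixed symbol in all other cases.

The following reduction is due to Yoon et al. [6] and extends the staircase mechanisms of Kairouz et al. [8]. We include a proof for completeness.

**Lemma 1.** *Every ULDP mechanism $\mathcal Q$ is a post-processing of some $\mathcal Q_\gamma$.*

*Proof.* Let $m(y)=\max_{a\in X_S}\mathcal Q(y|a)/E$. By Eq. (1), $m(y)\le\mathcal Q(y|x)$ for all $x$. When $m(y)>0$, write $\mathcal Q(y|a)=m(y)(1+Lh_a)$ for $a\in X_S$. Then $h_a\in[0,1]$ and $\max_ah_a=1$.

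Let $\gamma_{K,y}$ be $m(y)$ times the probability that $\{a:h_a\ge\tau\}=K$, where $\tau$ is uniform in $(0,1)$. Then $\sum_K\gamma_{K,y}=m(y)$ and $\sum_K\gamma_{K,y}(1+L\mathbb 1[a\in K])=\mathcal Q(y|a)$. Hence $\gamma_K=\sum_y\gamma_{K,y}$ are valid weights. To recover $\mathcal Q$, map $K$ to $y$ with probability $\gamma_{K,y}/\gamma_K$, and map a disclosed $x$ to $y$ with probability $(\mathcal Q(y|x)-m(y))/r_\gamma$. □

### 2.4 Utility Metrics

For a fully supported distribution $p$ on $X$ and a direction $v$ with $v(X)=0$, the Fisher information of $\mathcal M$ is

$$J_{\mathcal M}(p,v)=\sum_y\frac{\mathcal Mv(y)^2}{\mathcal Mp(y)}.$$

It does not increase under post-processing. If a user chooses among mechanisms independently of the input and reports the choice, the Fisher information is the corresponding average.

**Definition 3** (Cost). *A mechanism $\mathcal M$ simulates $\mathcal Q$ at **exact cost** $C$ if there is a randomized decoder $\varphi$, which is allowed to discard reports, such that*

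$$\sum_y\mathcal M(y|x)\,\varphi(o|y)=\frac{\mathcal Q(o|x)}{C}$$

*for all inputs $x$ and all outputs $o$ of $\mathcal Q$. It simulates $\mathcal Q$ at **statistical cost** $C$ if $J_{\mathcal Q}(p,v)\le C\,J_{\mathcal M}(p,v)$ for all $p$ and $v$.*

At exact cost $C$, every user yields a genuine report of $\mathcal Q$ with probability $1/C$, whatever the user's value. Thus, on i.i.d. data, any protocol that needs $n$ reports of $\mathcal Q$ can be run with $Cn$ users in expectation.

Statistical cost is the weaker requirement, and it is the one relevant to asymptotic variance. It also controls KL divergence, since with $v=p'-p$,

$$\mathrm{KL}(\mathcal Mp'\,\|\,\mathcal Mp)=\int_0^1(1-\tau)J_{\mathcal M}(p+\tau v,v)\,d\tau.$$

For given $p$ and $v$, we use the abbreviations

$$F(W)=\frac{L^2v(W)^2}{1+Lp(W)},\qquad H=\sum_{x\in X_N}\frac{v_x^2}{p_x},\qquad w=v(X_N).$$

By the definition of $\mathcal Q_\gamma$ and Eq. (2),

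$$J_{\mathcal Q_\gamma}=\sum_K\gamma_KF(K)+r_\gamma H,\qquad J_{\mathcal R}\ge\frac LEH,\qquad\sum_K\gamma_Kv(K)=-\beta Gw. \tag{3}$$

## 3 Black-Box Transformation Framework

In this section, we define the transformations under study and examine GLUTF.

**Definition 4** (Black-box transformation). *A transformation $T$ consists of a finite query set $\Omega$, a base budget $\varepsilon'\ge\varepsilon$, and a randomized encoder. The encoder maps $x\in X$ to a tag from a finite set and a list of queries in $\Omega$, whose length is determined by the tag. Given a base mechanism $\mathcal A$ on $\Omega$, the mechanism $T[\mathcal A]$ reports the tag and the answers of independent runs of $\mathcal A$ on the queries. We require $T[\mathcal A]$ to be $\varepsilon$-ULDP for every $\varepsilon'$-LDP mechanism $\mathcal A$. We call $T$ a $q$-call transformation if every list has length at most $q$.*

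We say that $T$ **achieves** exact (statistical) cost $C$ if, for every ULDP mechanism $\mathcal Q$, there is an $\varepsilon'$-LDP mechanism $\mathcal A$ such that $T[\mathcal A]$ simulates $\mathcal Q$ at that cost.

The encoder may depend on $X$, $X_S$ and $\varepsilon$, but it does not see the answers. Some such restriction is necessary. Otherwise, $\mathcal A$ could ignore its input and print a description of $\mathcal Q$ for the wrapper to check and execute.

**GLUTF.** In GLUTF [5], the base mechanism is an $\varepsilon$-LDP mechanism on $X_S$. A sensitive user reports $\mathcal A(x)$. With probability $f(1-z)$, a non-sensitive user reports only $\mathcal A(x')$ for a uniform $x'\in X_S$. Otherwise, the report contains $x$. If $f$ and $z$ are fixed so that the result is always ULDP, this is a one-call transformation. He et al. also tune $f$ and $z$ to the base mechanism, and Theorem 1 allows this freedom.

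We first record a constraint on exact decoders.

**Lemma 2.** *Suppose that a ULDP mechanism $\mathcal M$ simulates $\mathcal Q_\gamma$ at finite exact cost with decoder $\varphi$. If $\varphi(K|y)>0$, then $\mathcal M(y|a)=E\,\mathcal M(y|x)$ for all $a\in K$ and $x\in X\setminus K$.*

*Proof.* Since $\mathcal Q_\gamma(K|a)=E\,\mathcal Q_\gamma(K|x)$, we have $\sum_y\varphi(K|y)\big(E\,\mathcal M(y|x)-\mathcal M(y|a)\big)=0$. Each term is nonnegative by Eq. (1), so each term vanishes. □

**Theorem 1.** *Let $s\ge4$. There is a ULDP mechanism $\mathcal Q$ that no instance of GLUTF satisfying ULDP simulates at finite exact cost, for any $\mathcal A$, $f$ and $z$. If also $s\ge E$, every such instance needs statistical cost at least $\frac{L^2}{4\sqrt E(E+2)}$ for $\mathcal Q$.*

*Proof.* Divide $X_S$ into $\{a\}$, $B_1$ and $B_2$, with $|B_1|\ge2$ and $|B_1|,|B_2|\ge s/4$. Let $\mathcal Q=\mathcal Q_\gamma$ put weight $1/(E+2)$ on each of these three sets. Let $\mathcal M$ be an instance of GLUTF, and write $\zeta=f(1-z)$ and $\bar{\mathcal A}=\mathcal AU_{X_S}$. On outputs $y$ of $\mathcal A$, we have $\mathcal M(y|u)=\zeta\bar{\mathcal A}(y)$. Eq. (1) gives $\zeta>0$.

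Suppose that an exact decoder exists. For each of the three sets $K$, Lemma 2 gives an output $y$ with $\bar{\mathcal A}(y)=(1+L|K|/s)\,\mathcal M(y|u)>0$. Hence $1/\zeta=1+L|K|/s$. This cannot hold for both $K=\{a\}$ and $K=B_1$.

Now suppose that the statistical cost is $C$. Take $v=U_{B_1}-U_{B_2}$ and let $p\to\mathbf 1_u$. Since $\bar{\mathcal A}\ge(\mathcal AU_{B_1}+\mathcal AU_{B_2})/4$, we get

$$\frac{2L^2}{E+2}\le C\sum_y\frac{\mathcal Av(y)^2}{\zeta\bar{\mathcal A}(y)}\le\frac{8C}{\zeta}.$$

Next, take $v=\mathbf 1_a-U_{X_S}$ and let $p\to U_{X_S}$. Since $\mathcal A(y|a)\le E\zeta\bar{\mathcal A}(y)$ by Eq. (1), we get

$$\frac{L^2}{4(E+2)}\le\frac{L^2(1-1/s)^2}{(E+2)(1+L/s)}\le C\sum_y\frac{\mathcal A(y|a)^2}{\bar{\mathcal A}(y)}\le CE\zeta.$$

Multiplying the two inequalities proves the claim. □

Theorem 1 concerns one instance run by all users, and it is consistent with the MSE guarantee in [5]. The obstacle is that a single decoy probability $\zeta$ cannot suit both small and large sets $K$.

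## 4 Coin-Flip Transformation

We remove this obstacle by replacing random decoys with a dedicated dummy query $\bot$. A coin that is independent of the data then chooses between calling the base mechanism and running $\mathcal R$. Algorithm 1 gives the details, with $\varepsilon'=\varepsilon$.

**Algorithm 1** Perturbation of $T_\lambda$

```
Input: private data x, probability λ, ε-LDP mechanism A on X_S ∪ {⊥}
with probability λ:
    if x ∈ X_S then report ⟨call, A(x)⟩
    else report ⟨call, A(⊥)⟩
otherwise:
    report ⟨skip, R(x)⟩
```

The first branch is $\varepsilon$-LDP on $X$ and the second is ULDP, so $T_\lambda$ is a one-call transformation. We regard $\mathcal A$ as a mechanism on $X$ that treats all non-sensitive values alike.

**Theorem 2.** *With $\lambda=\frac{E+1}{2E+1}$, the transformation $T_\lambda$ achieves exact cost $2+e^{-\varepsilon}$.*

*Proof.* By Lemma 1, it suffices to simulate $\mathcal Q_\gamma$. Let $\mathcal A$ output $K$ with probability $\frac E{E+1}\mathcal Q_\gamma(K|x)$, and let it output "fail" otherwise. The probability of failure is $\frac1{E+1}$ on $X_S$ and $\frac{E+1-EG}{E+1}$ on $\bot$. Since $1/E\le G\le1$, the ratio lies in $[1,E]$. Thus $\mathcal A$ is $\varepsilon$-LDP.

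The decoder keeps every answer $K$, keeps a disclosed value with probability $r_\gamma E/L\le1$, and discards everything else. Since $\lambda\frac E{E+1}=1-\lambda=\frac E{2E+1}$, it produces each output $o$ with probability $\frac E{2E+1}\mathcal Q_\gamma(o|x)$. □

The cost is smaller if we only need to match information. Define

$$\underline\kappa=\frac{\min\{2E,\,E+2\}}{E+1},\qquad\overline\kappa=\begin{cases}\dfrac{2E}{E+1},&\text{if }E\le2\\[2mm]\dfrac{E^2}{E^2-E+1},&\text{if }E>2.\end{cases}$$

For $E\le2$, both equal $1+\tanh(\varepsilon/2)$. For $E>2$, we have $\overline\kappa-\underline\kappa=\frac{E-2}{E^3+1}<\frac1{27}$. Both attain their maximum $4/3$ at $E=2$.

**Theorem 3.** *For every ULDP mechanism $\mathcal Q$, there is an $\varepsilon$-LDP mechanism $\mathcal A$ on $X_S\cup\{\bot\}$ such that, for all $p$ and $v$,*

$$J_{\mathcal Q}\le\overline\kappa\,J_{\mathcal A}+J_{\mathcal R}. \tag{4}$$

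*Hence $T_\lambda$ with $\lambda=\overline\kappa/(1+\overline\kappa)$ achieves statistical cost $1+\overline\kappa\le7/3$.*

*Proof.* We may assume $\mathcal Q=\mathcal Q_\gamma$. Consider weights $\pi_W\ge0$ on sets $W\subseteq X$ that contain all or none of $X_N$. We say that $\pi$ has *load* $\kappa$ if $\sum_W\pi_W(1+L\mathbb 1[x\in W])=\kappa$ for every $x\in X$. In that case, $\mathcal A(W|x)=\pi_W(1+L\mathbb 1[x\in W])/\kappa$ is $\varepsilon$-LDP, and $\kappa J_{\mathcal A}=\sum_W\pi_WF(W)$. By Eq. (2) and (3), it suffices to find $\pi$ with load at most $\overline\kappa$ such that, for all $p$ and $v$,

$$\sum_W\pi_WF(W)\ge\sum_K\gamma_KF(K). \tag{5}$$

We use three designs.

*Design 1.* Put weight $\gamma_K$ on each $K$ and weight $\beta G$ on $X_N$. The load is $1+\beta G$ on $X_S$ and $G+E\beta G$ on $X_N$. Both equal $\kappa_1=\frac{1+E\beta}{1+L\beta}$, which increases with $\beta$. Eq. (5) is immediate.

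*Design 2.* Put weight $\frac E{E+1}\gamma_K$ on both $K$ and $X\setminus K$. The load is $\kappa_2=EG=\frac E{1+L\beta}$, which decreases with $\beta$. With $D=1+Lp(K)\in[1,E]$, Eq. (5) follows from

$$F(K)+F(X\setminus K)=\frac{(E+1)L^2v(K)^2}{D(E+1-D)}\ge\frac{E+1}EF(K).$$

*Design 3, for $\beta\le1/2$.* Let $\kappa_3=\frac E{E-L\beta}$, which increases with $\beta$. Put weight $\kappa_3(1-\beta)\gamma_K$ on $K$ and weight $\kappa_3\beta\gamma_K$ on $K\cup X_N$. The load is $\kappa_3$ on $X_S$ and $\kappa_3G(1+L\beta)=\kappa_3$ on $X_N$. With $\rho=\frac\beta{E-L\beta}$, the two weights are $(1-\rho)\gamma_K$ and $E\rho\gamma_K$. The denominator of $F$ always lies in $[1,E]$. Therefore, the left side of Eq. (5) minus the right side is

$$\rho\sum_K\gamma_K\big(E\,F(K\cup X_N)-F(K)\big)\ge\rho L^2\sum_K\gamma_K\big((v(K)+w)^2-v(K)^2\big).$$

By Eq. (3), the last expression equals $\rho L^2G(1-2\beta)w^2\ge0$.

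If $E\le2$, use Design 3 when $\beta\le1/2$ and Design 2 otherwise. The load is at most $\frac{2E}{E+1}$. If $E>2$, use Design 1 when $\beta\le L/E$ and Design 2 otherwise. The load is at most $\frac{E^2}{E^2-E+1}$. □

## 5 Lower Bounds

The intuition is that a transformation must fix its disclosure probability before the base mechanism is known. We first express this for any number of calls. We then show that, with one call, disclosure comes directly at the expense of information about sensitive data.

### 5.1 Any Number of Calls

Fix a transformation $T$. Call a tag **protected** if some sensitive value produces it, and **open** otherwise. Let $r$ be the probability that $u$ produces an open tag. It does not depend on $\mathcal A$.

An LDP mechanism has the same output support on all queries. Hence every report with a protected tag is possible for some sensitive value. Such a report lies in $Y_P$ and has positive probability under every input.

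Given disjoint nonempty sets $B_1,B_2,\ldots\subseteq X_S$ and a base mechanism $\mathcal A$, write $P_i=T[\mathcal A]U_{B_i}$ and $P_u=T[\mathcal A]\mathbf 1_u$. Define

$$I=\sum\frac{(P_1-P_2)^2}{P_u},$$

where the sum is over reports with protected tags.

**Lemma 3.** *If $T$ achieves statistical cost $C$, then $r\ge\frac L{EC}$. Moreover, for any $B_1$ and $B_2$, some base mechanism gives $I\ge\frac{2L^2}{(E+1)C}$.*

*Proof.* Take $a\in X_S$, $v=\mathbf 1_u-\mathbf 1_a$ and $p=(1-\theta-\theta^2)\mathbf 1_a+\theta\mathbf 1_u+\theta^2U_X$. As $\theta\to0$, the quantity $\theta J_{\mathcal M}(p,v)$ tends to the probability that $u$ produces an output that is impossible under $a$. This limit is $L/E$ for the target $\mathcal R$ and $r$ for every $T[\mathcal A]$. The first claim follows.

For the second claim, let the target put weight $1/(E+1)$ on $B_1$ and on $X_S\setminus B_1$. Take $v=U_{B_1}-U_{B_2}$ and let $p\to\mathbf 1_u$. The information of the target tends to $2L^2/(E+1)$, and that of $T[\mathcal A]$ tends to $I$. □

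Let $j(E)=\max\{\frac1E,\frac2{E+2}\}$. This function is decreasing, and $\underline\kappa=\frac2{(E+1)j(E)}$.

**Lemma 4.** *There are $c_1,c_2\ge0$ with $2c_1-c_2=L^2j(E)$ such that all positive $g_0,g_1,g_2$ with pairwise ratios at most $E$ satisfy*

$$\frac{(g_1-g_2)^2}{g_0}\le c_1(g_1+g_2)-c_2g_0, \tag{6}$$

$$\frac{(g_1-g_2)^2}{g_0}\le L(2Eg_0-g_1-g_2). \tag{7}$$

*Proof.* Take $c_1=c_2=L^2/E$ if $E\le2$. Otherwise, take $c_1=\frac{LE}{E+2}$ and $c_2=\frac{2L}{E+2}$. The left side is convex and homogeneous of degree one, and the right sides are linear. It therefore suffices to check the vertices of $[1,E]^3$.

If $g_1=g_2$, the left side is zero and the right sides are nonnegative. Suppose that $\{g_1,g_2\}=\{1,E\}$. If $g_0=1$, all sides equal $L^2$. If $g_0=E$, the left side is $L^2/E$. The right side of Eq. (6) is then $L^2/E$ for $E\le2$, and $\frac{L^2E}{E+2}\ge L^2/E$ for $E>2$. The right side of Eq. (7) is $L^2(2E+1)$. □

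**Theorem 4.** *If a transformation with any number of calls achieves statistical cost $C$, then $C\ge1+\frac1{e^\varepsilon+1}$.*

*Proof.* Summing Eq. (7) over reports with protected tags gives $I\le2L(E(1-r)-1)=2L(L-Er)$. Lemma 3 then gives $\frac{2L^2}{(E+1)C}\le2L^2(1-1/C)$, which rearranges to the claim. □

Lemma 4 also shows how much ULDP can improve on LDP for the sensitive data themselves.

**Corollary 1.** *For every ULDP mechanism $\mathcal Q$, some $\varepsilon$-LDP mechanism $\mathcal A$ on $X$ satisfies $J_{\mathcal Q}(p,v)\le\overline\kappa J_{\mathcal A}(p,v)$ for all $p$ and all $v$ that vanish on $X_N$. The factor cannot be smaller than $\underline\kappa$. In particular, the best factor valid for all $\varepsilon$ is $4/3$.*

*Proof.* For such $v$ we have $J_{\mathcal R}=0$, so Eq. (4) gives the upper bound. For the lower bound, use the second target in Lemma 3, whose information tends to $2L^2/(E+1)$. By Eq. (6), the corresponding limit for any $\varepsilon$-LDP mechanism is at most $L^2j(E)$. □

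### 5.2 Structure of One-Call Transformations

Now let $T$ be a one-call transformation. We may assume that it always makes exactly one call, since appending the answer to a fixed query changes neither privacy nor cost. Let $\mu_x(t,\omega)$ be the probability that $x$ produces tag $t$ and query $\omega$. In the rest of this section, $t$ ranges over protected tags. Put $\nu_t=\mu_u(t,\Omega)>0$, so that $\sum_t\nu_t=1-r$.

We split the queries of each sensitive value into heavy and light parts, in the spirit of the smoothing argument of Katz and Trevisan [9]. Privacy limits the heavy parts. The light parts average out over random blocks.

**Lemma 5.** *Let $2\le k\le s$, $m=\lfloor s/k\rfloor$ and $\delta=kE/\sqrt m$. There are disjoint sets $B_1,\ldots,B_k\subseteq X_S$ of size $m$, depending only on $T$, with the following properties. Let $\alpha_t$ be the average of $\mu_a(t,\Omega)$ over $a\in\bigcup_iB_i$, and let $\sigma_t=(E\nu_t-\alpha_t)/L$. Then*

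$$\sigma_t\ge0,\qquad\sum_t\sigma_t=1-Er/L. \tag{8}$$

*Furthermore, there are numbers $0\le h_t\le L\sigma_t/L'$ and $\delta_t\ge0$ with $\sum_t\delta_t\le\delta$ such that, for every base mechanism $\mathcal A$,*

$$P_i(t,y)=D_t(y)+h_tA_{t,i}(y)+\Delta_i(t,y),\qquad P_u(t,y)=\nu_tA_{t,0}(y). \tag{9}$$

*Here $D_t$ does not depend on $i$, each of $A_{t,0},\ldots,A_{t,k}$ is a mixture of the distributions $\mathcal A(\cdot|\omega)$, and $\sum_{i,y}|\Delta_i(t,y)|\le\delta_t$.*

*Proof.* For $a\in X_S$, let $\mu_a^{lo}=\min\{\mu_a,E\mu_u\}$ and $\mu_a^{hi}=\mu_a-\mu_a^{lo}$. Fix $a$ and $t$. Consider the $\varepsilon'$-LDP mechanism with one output bit, which equals $1$ with probability $\frac{E'}{E'+1}$ if $\mu_a^{hi}(t,\omega)>0$ and with probability $\frac1{E'+1}$ otherwise. Eq. (1) at the report $(t,1)$ rearranges to

$$L'\mu_a^{hi}(t,\Omega)\le E\nu_t-\mu_a(t,\Omega). \tag{10}$$

In particular, $\mu_a^{hi}(t,\Omega)\le\mu_a(t,\Omega)\le E\nu_t$.

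Fix $km$ sensitive values. Let $\bar\mu^{lo}$ and $h_t$ be the averages of $\mu_a^{lo}$ and $\mu_a^{hi}(t,\Omega)$ over these values. Averaging Eq. (10) gives $0\le L'h_t\le L\sigma_t$. Together with $\sum_t\alpha_t=1$, this proves Eq. (8).

Divide the chosen values into $m$ groups of size $k$. Independently for each group, assign its values to $B_1,\ldots,B_k$ by a uniformly random bijection. Let $\mu_i^{lo}$ and $\mu_i^{hi}$ be the averages over $B_i$, and set

$$\delta_t=\sum_{i=1}^k\Big(\sum_\omega|\mu_i^{lo}(t,\omega)-\bar\mu^{lo}(t,\omega)|+|\mu_i^{hi}(t,\Omega)-h_t|\Big).$$

An average of $m$ independent variables in $[0,M]$ has expected absolute deviation at most $M/(2\sqrt m)$. Apply this with $M=E\mu_u(t,\omega)$ to the light parts and with $M=E\nu_t$ to the heavy masses. We obtain $\mathbb E\sum_t\delta_t\le kE/\sqrt m$. Fix an assignment with $\sum_t\delta_t\le\delta$.

Replace $\mu_i^{lo}(t,\cdot)$ by $\bar\mu^{lo}(t,\cdot)$, and rescale $\mu_i^{hi}(t,\cdot)$ to have mass $h_t$. If its mass is zero, use any measure of mass $h_t$. Summed over $i$, these changes have $\ell_1$ norm at most $\delta_t$. Applying $\mathcal A$ does not increase the $\ell_1$ norm, which gives Eq. (9). □

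### 5.3 Statistical Cost of One Call

**Theorem 5.** *If a one-call transformation achieves statistical cost $C$, then*

$$C\ge\frac{1+\underline\kappa}{1+2\delta/(Lj(E))},\qquad\text{where }\delta=\frac{2E}{\sqrt{\lfloor s/2\rfloor}}.$$

*In particular, $C\ge1+\underline\kappa-O(s^{-1/2})$ for fixed $\varepsilon$, uniformly in $\Omega$ and $\varepsilon'$.*

*Proof.* Apply Lemma 5 with $k=2$. For any base mechanism, let $I_t$ be the contribution of tag $t$ to $I$. We claim that

$$I_t\le L^2j(E)\sigma_t+2L\delta_t. \tag{11}$$

First, suppose that $\alpha_t<\nu_t$, so that $\sigma_t>\nu_t$. Summing Eq. (6) over $y$ gives

$$I_t\le2c_1\alpha_t-c_2\nu_t\le L^2j(E)\nu_t\le L^2j(E)\sigma_t.$$

Next, suppose that $\alpha_t\ge\nu_t$, so that $\sigma_t\le\nu_t$. Let $\psi=(P_1-P_2)/P_u$. By Eq. (1), $|P_1-P_2|\le\frac LE\max\{P_1,P_2\}\le LP_u$, so $|\psi|\le L$. Using Eq. (9) and completing the square, we have

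$$\begin{aligned}I_t&=\sum_y\big(2\psi(P_1-P_2)-\psi^2P_u\big)\\&\le\sum_y\big(2\psi h_t(A_{t,1}-A_{t,2})-\psi^2\nu_tA_{t,0}\big)+2L\delta_t\\&\le\frac{h_t^2}{\nu_t}\sum_y\frac{(A_{t,1}-A_{t,2})^2}{A_{t,0}}+2L\delta_t.\end{aligned}$$

The three mixtures have pairwise ratios at most $E'$. By Eq. (6) for the budget $\varepsilon'$, the last sum is at most $L'^2j(E')\le L'^2j(E)$. Also, $(L'h_t)^2/\nu_t\le L^2\sigma_t^2/\nu_t\le L^2\sigma_t$. This proves Eq. (11).

Summing over $t$, and using Eq. (8) and Lemma 3, we obtain

$$\frac{2L^2}{(E+1)C}\le L^2j(E)\Big(1-\frac1C\Big)+2L\delta.$$

Multiplying by $C/(L^2j(E))$ and rearranging completes the proof. □

### 5.4 Exact Cost of One Call

**Theorem 6.** *Let $2\le k\le s$, $b=\frac{1+(k-1)E}k$ and $\delta=kE/\sqrt{\lfloor s/k\rfloor}$. If a one-call transformation achieves exact cost $C$, then*

$$C\ge\frac{2E-(E+1)/b}{L+2E^2\sqrt\delta}.$$

*In particular, $C\ge2+e^{-\varepsilon}-o(1)$ as $s\to\infty$ for fixed $\varepsilon$, uniformly in $\Omega$ and $\varepsilon'$.*

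*Proof.* Take the blocks from Lemma 5. Extend them to a partition of $X_S$, and let $K_1,\ldots,K_k$ be the complements of its parts in $X_S$. Let the target $\mathcal Q_\gamma$ put weight $1/(kb)$ on each $K_i$. Then $G=1/b$ and $r_\gamma=1-1/b$. Fix a base mechanism and a decoder that simulate this target at exact cost $C$.

The decoder never outputs $u$ on a sensitive input, so it can output $u$ only from open tags. Hence

$$r\ge\frac{1-1/b}C. \tag{12}$$

For a report $(t,y)$, let $\phi(t,y)$ be the probability that the decoder outputs one of the sets $K_i$. Let $V_t=\sum_y\phi(t,y)P_u(t,y)$. By Lemma 2, any report that can be decoded as $K_i$ satisfies

$$P_l=EP_i=EP_u\quad\text{for all }l\ne i. \tag{13}$$

Such a report has a protected tag, so $\sum_tV_t=\frac1{bC}$. We bound $V_t$ in two ways.

First, let $\bar P=\frac1k\sum_iP_i$. Eq. (13) gives $\bar P=bP_u$ wherever $\phi>0$. Every report with a protected tag satisfies $P_u\le E\bar P$. Multiplying this inequality by $1-\phi$ and summing over $y$ gives $\nu_t-V_t\le E(\alpha_t-bV_t)$. Equivalently,

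$$(Eb-1)V_t\le E\alpha_t-\nu_t=L\sigma_t+(E+1)(\alpha_t-\nu_t). \tag{14}$$

Second, $A_{t,l}(y)-A_{t,i}(y)\le L'\min_\omega\mathcal A(y|\omega)\le L'A_{t,0}(y)$. Thus, on a report that satisfies Eq. (13), Eq. (9) gives

$$LP_u=P_l-P_i\le\frac{L\sigma_t}{\nu_t}P_u+|\Delta_l|+|\Delta_i|.$$

We multiply by $\phi$ and sum over $y$. Since $L-L\sigma_t/\nu_t=(\alpha_t-\nu_t)/\nu_t$, this yields

$$\frac{\alpha_t-\nu_t}{\nu_t}V_t\le\delta_t. \tag{15}$$

By Eq. (15), the tags with $\alpha_t-\nu_t\ge\sqrt\delta\,\nu_t$ contribute at most $\sqrt\delta$ to $\sum_tV_t$. We apply Eq. (14) to the other tags. Using Eq. (8), Eq. (12) and $b\le E$, we get

$$\frac{Eb-1}{bC}\le L-Er+(E+Eb)\sqrt\delta\le L-\frac{E(1-1/b)}C+2E^2\sqrt\delta.$$

This rearranges to the stated bound. With $k=\lfloor s^{1/4}\rfloor$, we have $\delta\to0$ and $b\to E$. The bound then tends to $(2E-1-1/E)/L=2+1/E$. □

## 6 Two-Call Transformation

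The one-call bounds arise because a query that is useful for arbitrary sets $K$ also lets a bad base mechanism single out the user's value. With two calls, each query can be uniformly random on its own. We use the two-server private information retrieval (PIR) scheme of Chor et al. [10], with two runs of the base mechanism in place of the servers.

### 6.1 Construction

**Perturbation.** Let $\Omega=\{1,\ldots,\ell\}\times\mathbb F_2^{X_S}$, and let $e_a$ be the basis vector of $a\in X_S$. Choose the base budget by $\cosh\varepsilon'=e^\varepsilon$, with $\varepsilon'>0$. Then $\varepsilon'>\varepsilon$, and

$$\Big(\frac{E'-1}{E'+1}\Big)^2=\frac L{E+1},\qquad\frac{L'^2}{4E'}=\frac L2. \tag{16}$$

Theorems 5 and 6 allow one-call transformations the same choice of base budget.

**Algorithm 2** Perturbation of $T_{PIR}$

```
Input: private data x, ε'-LDP mechanism A on Ω
draw i ∈ {1,…,ℓ} and ξ, ξ* ∈ F_2^{X_S} uniformly and independently
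if x ∈ X_S:
    report ⟨i, A(i, ξ), A(i, ξ + e_x)⟩
else:
    with probability (E+1)/(2E), report ⟨i, A(i, ξ), A(i, ξ*)⟩
    otherwise, report x
```

**Theorem 7.** *For every $\varepsilon>0$ and every $\varepsilon'$-LDP mechanism $\mathcal A$, the mechanism $T_{PIR}[\mathcal A]$ is $\varepsilon$-ULDP.*

*Proof.* Let $Y_I$ consist of the disclosed values, and fix any other report $(i,y,y')$. Put $g(\xi)=\mathcal A(y|i,\xi)$ and $g'(\xi)=\mathcal A(y'|i,\xi)$. Define

$$Z_a=\mathbb E[g(\xi)g'(\xi+e_a)],\qquad Z_0=\mathbb Eg\cdot\mathbb Eg'.$$

The report has probability $Z_a/\ell$ under $a\in X_S$, and probability $\frac{E+1}{2E}Z_0/\ell$ under every non-sensitive value. It suffices to show

$$Z_a\le EZ_{a'},\qquad Z_0\le EZ_a,\qquad Z_a\le\tfrac{E+1}2Z_0. \tag{17}$$

Let $g_1,g_2$ be values of $g$, and let $g_1',g_2'$ be values of $g'$. By Eq. (16),

$$\frac{(g_1-g_2)(g_1'-g_2')}{(g_1+g_2)(g_1'+g_2')}\le\frac{E-1}{E+1},$$

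which is equivalent to

$$g_1g_1'+g_2g_2'\le E(g_1g_2'+g_2g_1'). \tag{18}$$

For the first inequality in Eq. (17), evaluate $g$ at $\xi$ and $\xi+e_a+e_{a'}$, evaluate $g'$ at $\xi+e_a$ and $\xi+e_{a'}$, and average Eq. (18) over $\xi$. For the second, evaluate $g$ at $\xi$ and $\xi^*$, evaluate $g'$ at $\xi^*+e_a$ and $\xi+e_a$, and average over both vectors.

For the third, rescale $g$ into $[1,E']$ and let $\bar g$ be its mean. Since $\mathbb E[(g-1)(E'-g)]\ge0$, we have

$$\frac{\mathrm{Var}[g]}{\bar g^2}\le\frac{(\bar g-1)(E'-\bar g)}{\bar g^2}\le\frac{L'^2}{4E'}=\frac L2.$$

The same bound holds for $g'$. The Cauchy–Schwarz inequality gives $Z_a-Z_0\le\frac L2Z_0$, as required. □

The third inequality is the source of the gain. Every sensitive user calls the base mechanism, and yet non-sensitive users disclose with probability $\frac L{2E}$. This is half of the largest possible rate, regardless of $s$.

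**Utility analysis.** We now combine $T_{PIR}$ with $\mathcal R$ by a coin flip, as in Algorithm 1.

**Theorem 8.** *Let $\varepsilon\le\ln\frac32$. For suitable $\ell$ and $\lambda$, running $T_{PIR}$ with probability $\lambda$ and $\mathcal R$ otherwise achieves statistical cost $\frac32+\frac43(e^\varepsilon-1)$.*

*Proof.* Let $\kappa=1+7L/6$. Since $0<L\le1/2$, there is an $\eta\in(0,1)$ with $(1-\eta)\kappa=(1+L/2)^2$. Take $\ell=\lceil2^s/\eta\rceil$.

Fix a target $\mathcal Q_\gamma$. Assign a nonempty set $K_i\subseteq X_S$ to each index $i$, so that every $K$ receives at least $(1-\eta)\ell\gamma_K/G$ indices. This is possible because rounding these numbers up adds at most $2^s\le\eta\ell$. On query $(i,\xi)$, let $\mathcal A$ output the parity $\sum_{a\in K_i}\xi_a$, flipped with probability $\frac1{E'+1}$. This mechanism is $\varepsilon'$-LDP. Write $\mathcal M=T_{PIR}[\mathcal A]$.

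Consider the statistic that equals $+1$ when the two answers differ and $-1$ when they agree. By Eq. (16), its mean given the tag $i$ is $\frac L{E+1}$ on $K_i$ and $-\frac L{E+1}$ on $X_S\setminus K_i$. Its mean is zero on $X_N$, since $K_i$ is nonempty. Moreover, $v(K_i)-v(X_S\setminus K_i)=2v(K_i)+w$, and tag $i$ has probability at most $1/\ell$. By the Cauchy–Schwarz inequality, the reports with tag $i$ contribute at least $\frac{L^2}{\ell(E+1)^2}(2v(K_i)+w)^2$ to $J_{\mathcal M}$. The disclosed values contribute $\frac L{2E}H$.

Using $(1-\eta)\kappa=(E+1)^2/4$, $G\le1$ and Eq. (3), we obtain

$$\begin{aligned}\kappa J_{\mathcal M}&\ge\frac{L^2}4\sum_K\gamma_K(2v(K)+w)^2+\frac{\kappa L}{2E}H\\&=L^2\sum_K\gamma_Kv(K)^2-L^2G\big(\beta-\tfrac14\big)w^2+\frac{\kappa L}{2E}H.\end{aligned}$$

We have $\beta-\frac14\le\frac34\beta$, $L\beta G\le L/E$ and $w^2\le H$. Hence $L^2G(\beta-\frac14)w^2\le\frac{3L}4\cdot\frac LEH$. It follows that

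$$\begin{aligned}J_{\mathcal Q_\gamma}&\le L^2\sum_K\gamma_Kv(K)^2+\frac LEH\\&\le\kappa J_{\mathcal M}+\Big(1+\frac{3L}4-\frac\kappa2\Big)\frac LEH\le\kappa J_{\mathcal M}+\Big(\frac12+\frac L6\Big)J_{\mathcal R}.\end{aligned}$$

The two coefficients sum to $C=\frac32+\frac43L$. Taking $\lambda=\kappa/C$ completes the proof. □

### 6.2 Comparison of the Transformations

Table 1 collects the bounds.

Table 1: Costs of black-box transformations. The one-call lower bounds are limits as $s\to\infty$. The other entries hold for all $s\ge2$.

| Cost | Calls | Budget | Lower bound | Upper bound |
|---|---|---|---|---|
| Exact | One | all $\varepsilon$ | $2+e^{-\varepsilon}$ | $2+e^{-\varepsilon}$ |
| Statistical | One | $\varepsilon\le\ln2$ | $2+\tanh\frac\varepsilon2$ | $2+\tanh\frac\varepsilon2$ |
| Statistical | One | $\varepsilon>\ln2$ | $2+\frac1{E+1}$ | $2+\frac{E-1}{E^2-E+1}$ |
| Statistical | Two or more | $\varepsilon\le\ln\frac32$ | $1+\frac1{E+1}$ | $\frac32+\frac43(E-1)$ |

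For $L\le1/2$, we have $\frac32+\frac43L<2+\frac25L\le2+\frac L{L+2}=2+\tanh\frac\varepsilon2$. Thus, for every $\varepsilon\le\ln\frac32$ and all sufficiently large $s$, two calls achieve strictly lower statistical cost than one.

The table leaves two gaps in statistical cost. We do not determine the one-call constant exactly for $\varepsilon>\ln2$, and the bounds for several calls meet only as $\varepsilon\to0$. We also do not know whether more calls reduce the exact cost.

These costs count users only. The base mechanisms are derived from the target and need not have short descriptions. The tag in Theorem 8 has $O(s+\log(1/\varepsilon))$ bits.

## 7 Related Work

Murakami and Kawamoto [3] introduced ULDP, and Acharya et al. [4] studied the closely related high-low model. The work closest to ours is GLUTF [5], which supplies the idea of a general transformation and proves MSE guarantees for it. Yoon et al. [6] introduced extremal ULDP mechanisms and obtained the exact asymptotic minimax MSE. They also showed that uSS, the subset selection mechanism produced by GLUTF, misses this optimum in some regimes. Their mechanisms remain the right choice for that particular objective. Our results compare a fixed transformation with every ULDP mechanism and bound what any black-box transformation can achieve.

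Our metrics are quantitative forms of two classical orders on channels. Exact cost is the Blackwell order [11] with erasures. Statistical cost one is the less noisy order, whose characterization by $\chi^2$-divergence is due to Makur and Polyanskiy [12]. Extremal LDP mechanisms are studied in [8, 13], and Fisher information under LDP in [14, 15]. Zhang [16] determines the loss from using a single LDP mechanism for all decision problems, which is exponential in the domain size. In our setting only the wrapper is universal, so constant cost is possible.

Several of our tools are borrowed. Theorem 2 is a rejection sampling argument, a technique used for LDP simulations since [1]. The heavy and light decomposition in Lemma 5 follows an idea from locally decodable codes [9]. The query pair $(\xi,\xi+e_a)$ is the PIR scheme of [10]. To our knowledge, it has not previously been used to improve a transformation between local privacy models.

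## 8 Conclusion

On finite domains, every ULDP mechanism can be reproduced from an LDP mechanism and one fixed disclosure mechanism, with fewer than three times as many users in expectation. Among one-call black-box transformations on large sensitive data sets, a coin flip attains the optimal exact cost $2+e^{-\varepsilon}$. The optimal statistical cost in the same setting peaks at $7/3$ when $\varepsilon=\ln2$. In the high privacy limit, a second call lowers the statistical cost from $2$ to $3/2$, and further calls give no improvement.

## References

[1] Shiva Prasad Kasiviswanathan, Homin K. Lee, Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3):793–826, 2011.

[2] John C. Duchi, Michael I. Jordan, and Martin J. Wainwright. Local privacy and statistical minimax rates. In *IEEE Symposium on Foundations of Computer Science*, pages 429–438, 2013.

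[3] Takao Murakami and Yusuke Kawamoto. Utility-optimized local differential privacy mechanisms for distribution estimation. In *28th USENIX Security Symposium*, pages 1877–1894, 2019.

[4] Jayadev Acharya, Kallista Bonawitz, Peter Kairouz, Daniel Ramage, and Ziteng Sun. Context aware local differential privacy. In *International Conference on Machine Learning*, pages 52–62, 2020.

[5] Xingyu He, Youwen Zhu, Rongke Liu, Gaoning Pan, and Changyu Dong. Addressing sensitivity distinction in local differential privacy: A general utility-optimized framework. In *34th USENIX Security Symposium*, 2025.

[6] Sun-Moon Yoon, Hyun-Young Park, Seung-Hyun Nam, and Si-Hyeon Lee. Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy. *arXiv preprint arXiv:2509.24173*, 2025.

[7] N. S. Mangat. An improved randomized response strategy. *Journal of the Royal Statistical Society, Series B*, 56(1):93–95, 1994.

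[8] Peter Kairouz, Sewoong Oh, and Pramod Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17(17):1–51, 2016.

[9] Jonathan Katz and Luca Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *ACM Symposium on Theory of Computing*, pages 80–86, 2000.

[10] Benny Chor, Oded Goldreich, Eyal Kushilevitz, and Madhu Sudan. Private information retrieval. *Journal of the ACM*, 45(6):965–981, 1998.

[11] David Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

[12] Anuran Makur and Yury Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64(8):5704–5725, 2018.

[13] Seung-Hyun Nam, Hyun-Young Park, and Si-Hyeon Lee. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. *arXiv preprint arXiv:2605.02319*, 2026.

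[14] Leighton Pate Barnes, Wei-Ning Chen, and Ayfer Özgür. Fisher information under local differential privacy. *arXiv preprint arXiv:2005.10783*, 2020.

[15] Lukas Steinberger. Efficiency in local differential privacy. *arXiv preprint arXiv:2301.10600*, 2023.

[16] Zhiyuan Zhang. Releasing one private state to decision-makers with unknown utilities. *arXiv preprint arXiv:2612.08562*, 2026.
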